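\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Noise Replaces the Number of Arms: Minimax Regret of Group Plays in Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless access point can probe many devices at once and measure their average response. We determine how much this helps in a $K$-armed bandit whose means change over time. Suppose that the horizon $T$ has $S$ stationary segments, that arm means are altered $N$ times in total, and that the noise has covariance $\Sigma$ across the arms. For every Gaussian noise with nonnegative correlations, we show that the minimax regret is, up to logarithmic factors,
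\[
\min\big\{T,\ \sqrt{\kappa ST}+N\big\},\qquad \kappa=1+\tr\Sigma+\sqrt{\one^\top\Sigma\one}.
\]
Thus $\kappa$ takes the place of $K$, whereas single-arm plays incur $\min\{T,\sqrt{KST}\}$ even without noise. The rate is attained by a polynomial-time algorithm that knows $\kappa$ but neither $S$ nor $N$, and assumes nothing about the size or spacing of the changes. Its main component repairs the stored estimates at a polylogarithmic cost per changed arm while further changes occur. For adversarial rewards that sum to at most $s$ in each slot, we also obtain regret $\Oh(\sqrt{sT\log M\log(KT)})$ against $M$ experts. This removes a polynomial dependence on $K$ that is unavoidable with single-arm plays.
\end{abstract}

\section{Introduction}
In a non-stationary multi-armed bandit, a player repeatedly selects one of $K$ arms whose mean rewards change at unknown times. With $S$ stationary segments in $T$ slots, the optimal regret is $\sqrt{KST}$ up to logarithmic factors~\cite{auer02,auer19}. The dependence on $K$ is a serious limitation in networks with many devices. Better measurements do not remove it, because an arm that is not played can improve without being noticed.

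Ghatak~\cite{ghatak} proposed to avoid this limitation by playing groups of arms and observing their average reward. The resulting algorithm, \texttt{TS-GE}, detects a change by a broadcast and locates the changed arm with $\log_2K$ coded groups. For $N_{\rm C}$ single-arm changes, its stated regret is
\begin{equation}
\Oh\Big(K\log T+\sqrt T\max\{N_{\rm C}(1+\log K),T^{2/5}\}\Big).\label{eq:tsge}
\end{equation}
After initialization, $K$ enters only through a logarithm. However, the bound has a $T^{9/10}$ term, is linear in $N_{\rm C}$, and rests on assumptions about the size and timing of the changes. This leaves the basic question open: when can group plays remove the dependence on $K$, and what takes its place? We answer it with matching upper and lower bounds.

\subsection{Related Work}
{\bf Non-stationarity:} Auer {\it et al.}~\cite{auer19}, Chen {\it et al.}~\cite{chen19}, and Wei and Luo~\cite{wei21} attain $\tilde\Oh(\sqrt{KST})$ without knowing $S$. Our monitoring procedure uses the random multi-scale schedule of~\cite{wei21}, and we claim no novelty for that schedule. These algorithms discard their estimates at a restart, which we cannot afford to do. Wei {\it et al.}~\cite{wei16} and Zhang~\cite{zhang26} give variance-dependent rates for single-arm plays. Their monitoring term survives at zero variance and grows as $\sqrt K$. Levy {\it et al.}~\cite{levy26} reduce the dependence on $K$ when the frequent changes are confined to small known classes of arms. Gerogiannis {\it et al.}~\cite{dal26} combine change detectors with stationary algorithms in many models, including sum feedback.

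{\bf Multiple Plays:} Random linear measurements have been used for change detection~\cite{cao15} and for stationary sparse linear bandits~\cite{carpentier}. Group testing has been used for arm selection in semi-bandits~\cite{mukherjee}. Our groups implement CountSketch~\cite{charikar} and the associated norm estimator~\cite{ams,thorup}. Repeatedly subtracting the recovered coordinates is standard in sparse recovery~\cite{gilbert}, and giving equal effort to all scales goes back to~\cite{luby}. Here the measured vector changes during its recovery, the noise is correlated, and every measurement costs reward. Our lower bounds adapt the hidden-window argument of~\cite{garivier,wei16} and the information argument for adaptive sensing in~\cite{arias}.

{\bf Sparse Rewards:} With $s$-sparse rewards, single-arm plays attain regret $\tilde\Oh(K+\sqrt{sT})$ against a fixed arm~\cite{bubeck}. This gain disappears against richer benchmarks. Zheng {\it et al.}~\cite{zheng} prove an $\Omega(\sqrt{KST})$ bound on switching regret for $s=2$. Erez {\it et al.}~\cite{erez} prove an $\tilde\Omega(\min\{M+\sqrt T,\sqrt{KT}\})$ bound against $M$ policies for $s=1$.

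\subsection{Motivation and Contribution}
The arms in a group mask each other. To see one of them, the player must subtract good estimates of the others, and building those estimates takes about $K$ slots. Rebuilding them after each alarm would cost $KS$. The player must therefore find and repair only the outdated estimates, without knowing how many there are and while the means continue to move. Moreover, all weights in a group are positive, so noise that is common to the arms cannot be cancelled. Our contributions are as follows.
\begin{itemize}
\item We develop sketched group exploration (\texttt{SK-GE}), whose regret is $\tilde\Oh(\sqrt{\kappa ST}+N)$ for sub-Gaussian noise with arbitrary correlations (Theorem~\ref{th:upper}). The key step is an amortized bound on the cost of all repairs (Lemma~\ref{lem:repair}).
\item We prove a matching lower bound for each covariance with nonnegative entries. It extends to every covariance if the environment may switch off the noise of some arms (Theorem~\ref{th:lower}).
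\item For single-arm changes and independent noise of variance $\sigma^2$, the minimax regret is $K+\sqrt{(1+K\sigma^2)N_{\rm C}T}$, up to logarithms and the cap $T$. The polylogarithmic scaling in $K$ sought in~\cite{ghatak} is therefore possible exactly when $K\sigma^2$ is polylogarithmic; see Table~\ref{tab:comp}.
\item We show that group plays overcome the lower bounds of~\cite{zheng,erez}, even for adversarial rewards (Theorem~\ref{th:adv}).
\end{itemize}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:analysis} states the guarantees, Section~\ref{sec:disc} interprets them, and Section~\ref{sec:cases} treats two wireless settings. Section~\ref{sec:con} concludes, and the longer proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Regret for $N_{\rm C}$ single-arm changes and independent noise, up to logarithms and the cap $T$}
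\label{tab:comp}
\begin{tabular}{|l|c|l|}
\hline
{\bf Policy} & {\bf Regret} & {\bf Changes allowed}\\ \hline
Single-arm plays~\cite{auer19,wei21} & $\sqrt{KN_{\rm C}T}$ & Any size and timing\\
\texttt{TS-GE}, as stated in~\cite{ghatak} & $K+N_{\rm C}\sqrt T+T^{9/10}$ & Size $\ge2\sigma$, random, at most one per episode\\
\texttt{SK-GE} & $K+\sqrt{(1+K\sigma^2)N_{\rm C}T}$ & Any size and timing\\
Lower bound for group plays & $K+\sqrt{(1+K\sigma^2)N_{\rm C}T}$ & Any size and timing\\ \hline
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}
There are $K\ge2$ arms, indexed by $[K]$, and $T\ge2$ slots. For a vector $x$ and a set $A$, write $x(A)=\sum_{i\in A}x_i$. For a covariance matrix, write $\Sigma(A)=\sum_{i,j\in A}\Sigma_{ij}$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. We put $\ell=\lceil\log_2(KT)\rceil\ge2$. All constants in $\Oh$ and $\Omega$ are absolute, and a tilde hides powers of $\ell$.

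{\bf Reward distribution:} The reward vector in slot $t$ is $r_t=\mu_t+\xi_t$, with $\mu_t\in[0,1]^K$. The noise vectors $\xi_t$ are centered and independent across slots. Each coordinate is $1$-sub-Gaussian, and the coordinates may be dependent, with covariance $\Sigma_t$. This includes all rewards in $[0,1]$ and all Gaussian noise with variances at most one.

{\bf Multiple plays:} As in~\cite{ghatak}, the player selects a nonempty group $A_t\subseteq[K]$. It earns and observes only the average $y_t=r_t(A_t)/|A_t|$.

\begin{definition}
The effective number of arms of a covariance $\Sigma$ is
\[
\kappa(\Sigma)=1+\tr\Sigma+\max_{A\subseteq[K]}\sqrt{\Sigma(A)}.
\]
\end{definition}
If $\Sigma$ has nonnegative entries, the maximum equals $\sqrt{\one^\top\Sigma\one}$. In our model, $\kappa(\Sigma_t)\le3K$ always holds.

\begin{assumption}\label{as:kappa}
The player knows $K$, $T$, and an integer $\kappa\le3K$ with $\kappa(\Sigma_t)\le\kappa$ for all $t$.
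\end{assumption}

\subsection{Non-stationarity Model}
The sequence $\mu_1,\dots,\mu_T$ is arbitrary and fixed before play. With $\mu_0=0$, the numbers of {\it segments} and of {\it arm changes} are
\[
S=1+|\{t\ge2:\mu_t\ne\mu_{t-1}\}|,\qquad N=\sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_0 .
\]
Both are unknown to the player. Note that $N$ includes the arms whose initial mean is nonzero. Any number of arms may change in the same slot.

\subsection{Policy Design}
Let $\mu_t^*=\max_i\mu_{t,i}$. The regret in slot $t$ is $\mu_t^*-\mu_t(A_t)/|A_t|\in[0,1]$, and the player minimizes
\[
\mathcal R(T)=\E\sum_{t=1}^T\Big(\mu_t^*-\frac{\mu_t(A_t)}{|A_t|}\Big).
\]

\section{\texttt{SK-GE}: Algorithm Description and Features}\label{sec:alg}
The algorithm stores a {\it baseline} $m\in[0,1]^K$, initially zero, which it subtracts from its measurements. It runs in {\it epochs}. Each epoch first repairs the baseline, and then learns and monitors until an alarm is raised. The next epoch inherits the baseline and discards everything else. The parameters are
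\begin{equation}
R=80\ell+1,\qquad\theta=10^6\kappa\ell^3,\qquad\beta=520\sqrt{\theta R},\qquad\Lambda=13\ell\beta .\label{eq:par}
\end{equation}

\subsection{Arm Grouping Strategy}
A {\it sweep} of a nonempty set $G$ with $B$ buckets takes $2B$ slots. Each $i\in G$ receives a bucket $b(i)\in[B]$ and a sign $\varepsilon_i\in\{\pm1\}$, all fresh, uniform and independent. The groups
\[
A_{b,\pm}=\{i\in G:b(i)=b,\ \varepsilon_i=\pm1\}
\]
are played in a fixed order. After observing $y$ for $A_{b,\pm}$, the player records $Z_{b,\pm}=|A_{b,\pm}|y-m(A_{b,\pm})$. For an empty group, it plays any arm of $G$ and records zero. The outputs are
\[
Y_b=Z_{b,+}-Z_{b,-},\qquad X_i=\varepsilon_iY_{b(i)},\qquad Q=\|Y\|^2 .
\]
Here $X_i$ estimates the baseline error of arm $i$, and $Q$ estimates the total squared error. A {\it test} consists of $R$ sweeps of $[K]$ with $128\kappa$ buckets. It returns the median $\hat Q$ of their values of $Q$.

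\subsection{Repair Phase}
Algorithm~\ref{alg:repair} corrects the baseline until a test accepts it. The error may consist of a few large entries or many small ones, so each iteration guesses the scale at random. The probability of a scale is inversely proportional to its cost.

\begin{algorithm}[t]
\caption{\texttt{REPAIR}}\label{alg:repair}
\begin{algorithmic}[1]
\Loop
\State Run a test. If $\hat Q\le\theta$, {\bf return}.
\State Draw a level $k\in\{1,\dots,9\ell\}$ with probability $2^{-k}$. With the remaining probability, go to the next iteration.
\State Set $B=B_k=2^k\kappa$ and $\lambda=(48\hat Q/B)^{1/2}$.
\State Run $R$ sweeps of $[K]$ with $B$ buckets. Let $\hat x_i$ be the median of the values of $X_i$.
\State Select the arms with $|\hat x_i|>3\lambda$, keeping only the first $B$ if there are more.
\State For each selected arm, replace $m_i$ by the projection of $m_i+\hat x_i$ onto $[0,1]$.
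\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Group Elimination}
The routine \texttt{ELIM} is successive elimination with sweeps in place of single plays. It does not modify $m$. It first runs a test and raises an alarm if $\hat Q>16\theta$. Otherwise it sets $G=[K]$ and performs stages $j=1,2,\dots$ as follows.
\begin{enumerate}
\item Run $R$ batches, each of $264(\theta/\kappa)4^j$ sweeps of $G$ with $\kappa$ buckets.
\item For $i\in G$, let $\hat\mu_i$ be $m_i$ plus the median of the $R$ batch averages of $X_i$.
\item Keep in $G$ the arms with $\hat\mu_i\ge\max_{i'\in G}\hat\mu_{i'}-2\cdot2^{-j}$.
\end{enumerate}

\subsection{Monitoring Phase}
After \texttt{REPAIR} returns, the epoch proceeds in {\it frames} of lengths $n=1,2,4,\dots$. The {\it blocks} of a frame are its dyadic subintervals. At the start of the frame, each block $I$ is marked independently with probability $p_I=\sqrt{|I|/n}$, as in~\cite{wei21}. In particular, the whole frame is marked.

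Each marked block has its own fresh copy of \texttt{ELIM}. A slot is given to the copy of the shortest marked block containing it, and the other copies pause. Let $f$ be the average observation in the preceding frame, projected onto $[0,1]$, with $f=0$ in the first frame. The epoch ends as soon as one of the following occurs.
\begin{itemize}
\item[(A1)] A copy of \texttt{ELIM} raises an alarm.
\item[(A2)] Some elapsed interval $I$ of the current frame has $\sum_{t\in I}(y_t-f)>3\Lambda\sqrt{|I|}$.
\item[(A3)] The sum of $f-y_t$ over the elapsed part of the current frame exceeds $3\Lambda\sqrt n$.
\end{itemize}
Play stops at slot $T$. The total running time is polynomial in $K$ and $T$.

\section{Analysis of \texttt{SK-GE}}\label{sec:analysis}
Put $\delta=e^{-10\ell}\le(KT)^{-10}$. We use the following consequence of Hoeffding's inequality, called the {\it median rule}. If $R$ independent variables miss an interval with average probability at most $1/4$, then their median misses it with probability at most $e^{-R/8}\le\delta$.

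For the analysis, set $\mu_t=\mu_T$ and $\xi_t=0$ for $t>T$. A routine that is cut short is viewed as an initial part of a complete run.

\subsection{Accuracy of Group Measurements}
\begin{lemma}\label{lem:sweep}
Consider a sweep of $G$ with $B\ge\kappa$ buckets, on fixed slots and with a fixed baseline $m$. Fix $\mu\in[0,1]^K$ and put $x=\mu-m$. Let $D$ contain every arm $i$ with $\mu_{t,i}\neq\mu_i$ in one of these slots. Let $v_i$ be the average of $(\Sigma_t)_{ii}$ over the slots.
\begin{enumerate}
\item[(i)] For each $i\in G\setminus D$ there is a centered variable $W_i$ with
\[
\E W_i^2\le2v_i+\frac{\|x\|^2+3\kappa}{B},\qquad\Prob(X_i\ne x_i+W_i)\le\frac{|D|}{B}.
\]
\item[(ii)] If $G=[K]$, $B=128\kappa$ and $|D|\le\kappa$, then with probability at least $7/8$,
\begin{equation}
Q\le3\|x\|^2+128\kappa\qquad\text{and}\qquad\|x\|^2\le4Q+256\kappa .\label{eq:acc}
\end{equation}
\end{enumerate}
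\end{lemma}
\begin{proof}
See Appendix~\ref{app:sweep}.
\end{proof}
Call a test {\it accurate} if $\hat Q$ satisfies \eqref{eq:acc}, with $\mu$ the mean vector in its first slot. By the median rule, a test with at most $\kappa$ arm changes after its first slot is accurate with probability at least $1-\delta$.

\subsection{Cost of Change Identification}
\begin{lemma}\label{lem:repair}
Over the whole horizon, the iterations of \texttt{REPAIR} that do not return occupy $\Oh(\ell^5N+\ell^3)$ slots in expectation.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}
The proof uses a potential that counts how many times the baseline errors can still be halved. An arm change adds at most $\ell$ to it. An iteration costs $\tilde\Oh(\kappa)$ slots on average. In expectation, it either removes $\tilde\Omega(\kappa)$ from the potential or overlaps $\tilde\Omega(\kappa)$ arm changes, which then pay for it. This is why $\kappa$ does not multiply $N$.

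\subsection{False Alarms and Missed Detections}
\begin{lemma}\label{lem:elim}
Run \texttt{ELIM} with a fixed baseline $m$ on a fixed list of at most $T$ slots, all with mean vector $\mu$. With probability at least $1-(1+K\ell)\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] If $\|\mu-m\|^2\le5\theta$, no alarm is raised.
\item[(ii)] For each $u$, if there is no alarm in the first $u$ slots, their total regret is at most $\beta\sqrt u$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:elim}.
\end{proof}

\begin{lemma}\label{lem:monitor}
With probability at least $1-1/T$, there are at most $S$ epochs. The expected total regret of the monitoring phases is $\Oh(\Lambda\sqrt{ST})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:monitor}.
\end{proof}

\subsection{On the Regret of \texttt{SK-GE}}
\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:kappa}, for every sequence of means, \texttt{SK-GE} satisfies
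\[
\mathcal R(T)=\Oh\big(\ell^3\sqrt{\kappa ST}+\ell^5N\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:par}, $\Lambda=\Oh(\ell^3\sqrt\kappa)$. Lemmas~\ref{lem:repair} and~\ref{lem:monitor} cover every slot except those of the tests at which \texttt{REPAIR} returns. Each epoch has at most one such test, of length $256\kappa R$. With probability at least $1-1/T$, these tests occupy at most $\min\{T,256\kappa RS\}\le16\sqrt{\kappa RST}$ slots. The remaining event contributes at most one to the expectation.
\end{proof}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{th:lower}
Let $3\le S\le T$ and $S\le N\le KS$. Let $\xi_t\sim\mathcal N(0,\Sigma)$, with $\Sigma_{ii}\le1$ for all $i$. Consider the worst-case regret over mean sequences with at most $S$ segments and at most $N$ arm changes. The policy may know $S$, $N$ and the noise law.
\begin{enumerate}
\item[(i)] If $\Sigma$ has nonnegative entries, every policy has worst-case regret
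\[
\Omega\Big(\min\Big\{T,\ \sqrt{\kappa(\Sigma)ST}+\frac{N}{\ln K}\Big\}\Big).
\]
\item[(ii)] For any $\Sigma$, the same holds with $\kappa(\Sigma)/\ln^2K$ in place of $\kappa(\Sigma)$, after the noise of a suitable set of arms is set to zero.
\item[(iii)] For any $\Sigma$, including $\Sigma=0$, every policy that plays only single arms has worst-case regret $\Omega(\min\{T,\sqrt{KST}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
Theorem~\ref{th:upper} with $\kappa=\lceil\kappa(\Sigma)\rceil$ and Theorem~\ref{th:lower}(i) give the rate in the abstract, for $S$ and $N$ in the stated range.

\section{Discussion on Regret}\label{sec:disc}
{\bf Meaning of $\kappa$:} The sum over a random fraction $\rho$ of the arms has noise variance at most $\rho\tr\Sigma+\rho^2\one^\top\Sigma\one$. Splitting the arms into about $\kappa$ groups brings this down to a constant, so that each group is as easy to watch as one arm. Theorem~\ref{th:lower} shows that no adaptive choice of groups does substantially better.

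{\bf Single-arm changes:} The setting closest to~\cite{ghatak} is the following.
\begin{corollary}\label{cor:single}
Let the noise be $\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le1$. Let the initial means be arbitrary, and allow at most $N_{\rm C}$ change points, each affecting one arm, where $2\le N_{\rm C}<T$. The minimax regret is
\[
\tilde\Theta\Big(\min\Big\{T,\ K+\sqrt{(1+K\sigma^2)N_{\rm C}T}\Big\}\Big),
\]
and it is attained without knowledge of $N_{\rm C}$.
\end{corollary}
\begin{proof}
Here $\kappa(\Sigma)=\Theta(1+K\sigma^2)$, $S\le N_{\rm C}+1$ and $N\le K+N_{\rm C}$, so Theorem~\ref{th:upper} gives the upper bound. Constructions 1 and 2 in Appendix~\ref{app:lower} change one arm at a time and give the square-root term. A single period of Construction 3, with $d=K$ and $n=T$, gives $\Omega(\min\{T,K/\ln K\})$ for $K$ above an absolute constant. For smaller $K$, the square-root term already covers this.
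\end{proof}
For example, take $K=T^{3/4}$, $N_{\rm C}=T^{1/2}$ and $\sigma^2\le1/K$. Every single-arm policy has linear regret, and \eqref{eq:tsge} is no better. The regret of \texttt{SK-GE} is $\tilde\Oh(T^{3/4})$. For constant $\sigma$, on the other hand, group plays gain at most logarithmic factors against worst-case changes.

{\bf Mandatory probing:} Ghatak also requires every arm to be probed once in every $\sqrt T$ slots. To probe every arm once in every $W$ slots, reserve each $W$-th slot for the group $[K]$ and run \texttt{SK-GE} on the others. Removing fixed slots increases neither $S$ nor $N$, so the bound grows by at most $T/W$. For $W$ of order $\sqrt T$, the minimax rate is unchanged.

\section{Case Studies in Wireless Networks}\label{sec:cases}
\subsection{Case Study 1: Shared Interference}
Suppose that each link has noise variance $\sigma^2$, of which a fraction $\alpha\in[0,1]$ comes from a common Gaussian source. Then $\Sigma=\sigma^2((1-\alpha)I+\alpha\one\one^\top)$, and
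\[
\kappa(\Sigma)=\Theta\big(1+K\sigma^2+K\sigma\sqrt\alpha\big).
\]
Correlation is therefore harmless while $\alpha\le\sigma^2$. At $\sigma^2=1/K$, raising $\alpha$ from $1/K$ to $1$ raises the square-root term of the minimax regret from $\sqrt{ST}$ to $K^{1/4}\sqrt{ST}$. The reward distribution of each individual link is the same throughout.

\subsection{Case Study 2: Sporadic Traffic}
In a large sensor network, few devices have data in any one slot, but the active set may follow no statistical model. Suppose that an adversary chooses $r_t\in[0,1]^K$ using the past, subject to $\sum_ir_{t,i}\le s$ for a known $s\ge1$. Before each play, each of $M\ge2$ experts $\pi$ recommends an arm $\pi(t)$. The feedback is again the group average $y_t$.

\begin{theorem}\label{th:adv}
There is a policy such that, for every expert $\pi$,
\[
\E\sum_{t=1}^T\big(r_{t,\pi(t)}-y_t\big)=\Oh\big(\sqrt{sT\ell\ln M}\big).
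\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adv}.
\end{proof}
The policy modifies \texttt{EXP4}~\cite{auer02} by grouping arms of similar probability, so that forced exploration is needed for only $\ell+1$ classes. For $s=1$, the regret is within a factor $\Oh(\sqrt\ell)$ of the full-information rate $\sqrt{T\ln M}$. Single-arm plays need $\tilde\Omega(\sqrt{KT})$ for large $M$ and $T$~\cite{erez}.

Taking as experts the at most $(KT)^S$ arm sequences with $S$ segments gives switching regret $\Oh(\ell\sqrt{sST})$ for known $S$. The corresponding single-arm lower bound is $\Omega(\sqrt{KST})$~\cite{zheng}.

\section{Conclusion}\label{sec:con}
With averaged feedback, the cost of tracking a changing bandit is governed by an explicit function of the noise covariance. Identifying the changed arms adds only a polylogarithmic cost for each of them. Our main algorithm needs a bound on $\kappa$ and a mean sequence fixed in advance. Its constants and logarithmic factors are large, and we have not optimized them. It remains open to adapt to an unknown $\kappa$, and to replace $S$ by the number of changes of the best arm.

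\appendices

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
Write $r_t-m=x+\xi_t+(\mu_t-\mu)$, and split $Y=Y^x+Y^\xi+Y^D$ accordingly. Then $Y_b^x=\sum_{b(i)=b}\varepsilon_ix_i$, and $|Y_b^D|$ is at most the number of arms of $D$ in bucket $b$. Given the groups, the noise terms of different slots are centered and independent.

Suppose that $A$ contains each arm of a fixed set $H$ independently with probability $\rho=1/(2B)$. Since $B\ge\kappa$,
\begin{equation}
\E\,\xi_t(A)^2=\rho(1-\rho)\sum_{i\in H}(\Sigma_t)_{ii}+\rho^2\Sigma_t(H)\le\rho\kappa+\rho^2\kappa^2\le\frac\kappa B.\label{eq:pool}
\end{equation}

{\bf Part (i):} Let $W_i=\varepsilon_i(Y^x_{b(i)}+Y^\xi_{b(i)})-x_i$. We have $X_i=x_i+W_i$ unless an arm of $D$ shares the bucket of $i$. This has probability at most $|D|/B$.

The term $\varepsilon_iY^x_{b(i)}-x_i$ is centered, has variance at most $\|x\|^2/B$, and is uncorrelated with the noise term. For the noise term, condition on $(b(i),\varepsilon_i)$ and apply \eqref{eq:pool} with $H=G\setminus\{i\}$. The slot $t$ in which $i$ is played contributes a second moment of at most $2(\Sigma_t)_{ii}+2\kappa/B$. The other slot of the bucket contributes at most $\kappa/B$. Since $t$ is uniform over the sweep, the bound follows.

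{\bf Part (ii):} We have
\[
\|Y^x\|^2=\|x\|^2+2\sum_{i<j}\one\{b(i)=b(j)\}\varepsilon_i\varepsilon_jx_ix_j .
\]
The summands are centered and uncorrelated, so the variance is at most $2\|x\|^4/B$. By Chebyshev's inequality, $\frac12\|x\|^2\le\|Y^x\|^2\le\frac32\|x\|^2$ except with probability $8/B\le1/16$.

By \eqref{eq:pool}, $\E\|Y^\xi\|^2\le2\kappa$. Also $\E\|Y^D\|^2\le|D|+|D|^2/B\le2\kappa$, and $\E\langle Y^\xi,Y^D\rangle=0$. Hence $\|Y^\xi+Y^D\|^2\le64\kappa$ except with probability $1/16$. Both inequalities in \eqref{eq:acc} now follow from $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$. \qed

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}
For $x\in[-1,1]^K$, define the potential
\[
\Phi(x)=\sum_{i=1}^K\log_2\max\{1,K|x_i|\}.
\]
Each summand lies in $[0,\ell]$. Consider an iteration that starts in slot $t_0\le T$ and changes the baseline from $m$ to $m'$. Put
\[
x=\mu_{t_0}-m,\qquad\Gamma=\Phi(\mu_{t_0}-m)-\Phi(\mu_{t_0}-m').
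\]
Let $n_{\rm c}$ be the number of arm changes in the iteration after slot $t_0$. Let $F$ be the indicator that the iteration does not return.

The baseline starts at $\mu_0=0$ and is constant between iterations. For a fixed baseline, an arm change raises $\Phi$ by at most $\ell$. Telescoping over all iterations of all epochs therefore gives, on every sample path,
\begin{equation}
\sum\Gamma\le\ell N,\qquad\sum n_{\rm c}\le N.\label{eq:tele}
\end{equation}
We shall prove that, conditionally on the history before $t_0$,
\begin{equation}
\E[\Gamma+10\ell^2n_{\rm c}]\ge\frac{\kappa}{2\cdot10^4\ell}\,\E F-\frac1T.\label{eq:drift}
\end{equation}
Given $t_0$, the number of arm changes during the test is deterministic. We distinguish two cases.

{\bf Case 1 - More than $\kappa$ arm changes during the test:} Level $k$ updates at most $B_k$ arms. Thus $\E\Gamma\ge-\ell\sum_k2^{-k}B_k=-9\ell^2\kappa$. Since $n_{\rm c}>\kappa$, the left side of \eqref{eq:drift} is at least $\ell^2\kappa$, which suffices.

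{\bf Case 2 - At most $\kappa$ arm changes during the test:} The test is accurate except with probability $\delta$. If $\hat Q\le\theta$, then $\Gamma=F=0$. So fix an accurate outcome with $\hat Q>\theta$. By \eqref{eq:acc},
\begin{equation}
\|x\|^2\ge\hat Q/6,\qquad\|x\|^2+3\kappa\le5\hat Q.\label{eq:energy}
\end{equation}

{\it Step 1: A productive level exists.} Order the entries so that $|x_{(1)}|\ge\dots\ge|x_{(K)}|$. Since $\sum_{j\le K}1/j\le\ell$, some $j$ satisfies
\[
x_{(j)}^2\ge\frac{\|x\|^2}{\ell j}\ge\frac{\hat Q}{6\ell j}.
\]
As $|x_{(j)}|\le1$, we have $j\ge\theta/(6\ell)\ge\kappa$. Also $10^4\ell K\le2^{9\ell}$. Hence there is a level $k^*\in\{1,\dots,9\ell\}$ with
\[
5000\,\ell j\le B_{k^*}<10^4\ell j .
\]
At this level,
\begin{equation}
16\lambda^2\le\frac{768\hat Q}{5000\,\ell j}<x_{(j)}^2,\qquad K^2\lambda^2\ge\frac{48K^2\theta}{10^4\ell K}\ge1.\label{eq:level}
\end{equation}

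{\it Step 2: A bound at each level.} Suppose that level $k$ is drawn, and write $B=B_k$. We claim that, except with probability $K\delta$,
\begin{equation}
\Gamma+10\ell^2n_{\rm c}\ge j\,\one\{k=k^*\}-\frac{4\ell\kappa B}{\theta}.\label{eq:onelevel}
\end{equation}
Let $D$ be the set of arms whose mean differs from its value at $t_0$ in some slot of the iteration. This set is determined by $t_0$ and $k$, and $|D|\le n_{\rm c}$. If $|D|>B/8$, the left side of \eqref{eq:onelevel} is at least $-\ell B+\frac54\ell^2B\ge B$, and the claim holds. Assume therefore that $|D|\le B/8$.

Let $v_i$ be the average variance of arm $i$ over the slots of the $R$ sweeps, so that $\sum_iv_i\le\kappa$. Call $i$ {\it exceptional} if $i\in D$ or $v_i>\hat Q/(2B)$, and {\it ordinary} otherwise. The number $\chi$ of exceptional arms satisfies
\begin{equation}
\chi\le n_{\rm c}+2\kappa B/\theta .\label{eq:chi}
\end{equation}
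For an ordinary arm, Lemma~\ref{lem:sweep}(i) and \eqref{eq:energy} bound the average of $\E W_i^2$ over the sweeps by $6\hat Q/B=\lambda^2/8$. The average probability of $|X_i-x_i|>\lambda$ is thus at most $1/8+1/8$. By the median rule, all ordinary arms satisfy $|\hat x_i-x_i|\le\lambda$, except with probability $K\delta$.

On this event, an updated ordinary arm has error above $2\lambda$ before the update and at most $\lambda$ after it. Here errors are measured against $\mu_{t_0}$, and projection cannot increase them. Its summand in $\Phi$ does not grow, so $\Gamma\ge-\ell\chi$.

If $k=k^*$, then \eqref{eq:level} gives two further facts. Every updated ordinary arm lowers $\Phi$ by at least one. Also, every ordinary arm among the $j$ largest errors has $|\hat x_i|>3\lambda$. Since $B\ge j$, at least $j-\chi$ arms are updated, and at least $j-2\chi$ of them are ordinary. Hence $\Gamma\ge j-2\chi-\ell\chi\ge j-2\ell\chi$. Together with \eqref{eq:chi}, these bounds prove \eqref{eq:onelevel}.

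{\it Step 3: Averaging over the level.} If no level is drawn, then $\Gamma=0$. With weights $2^{-k}$, the right side of \eqref{eq:onelevel} sums to
\[
\frac{j\kappa}{B_{k^*}}-\frac{36\ell^2\kappa^2}{\theta}\ge\frac{\kappa}{10^4\ell}-\frac{36\kappa}{10^6\ell}\ge\frac{\kappa}{2\cdot10^4\ell}.
\]
The excluded events have total probability at most $(K+1)\delta$. On them $\Gamma\ge-K\ell$, while the lower bounds used above are at most $K$. They therefore cost at most $(K+1)K(\ell+1)\delta\le1/T$ in expectation. This proves \eqref{eq:drift}.

{\bf Summation:} At most $T$ iterations start by slot $T$. Summing \eqref{eq:drift} and using \eqref{eq:tele} gives
\[
\kappa\,\E\sum F\le2\cdot10^4\ell\,(11\ell^2N+1).
\]
Given $F=1$, the expected length of an iteration is $2R(128+9\ell)\kappa=\Oh(\ell^2\kappa)$. The lemma follows. \qed

\section{Proof of Lemma~\ref{lem:elim}}\label{app:elim}
Put $x=\mu-m$. If the test is completed, it is accurate except with probability $\delta$. On this event, $\|x\|^2\le5\theta$ implies $\hat Q\le15\theta+128\kappa\le16\theta$, which proves (i). Conversely, if the test raises no alarm, then $\|x\|^2\le64\theta+256\kappa\le65\theta$.

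In the latter case, apply Lemma~\ref{lem:sweep}(i) with $D=\emptyset$ and $B=\kappa$, conditionally on the earlier stages. Each $X_i$ has mean $x_i$ and variance at most $66\theta/\kappa$. A batch average in stage $j$ thus has variance at most $4^{-j}/4$. By Chebyshev's inequality and the median rule, $|\hat\mu_i-\mu_i|\le2^{-j}$ except with probability $\delta$. Take a union bound over the arms and the at most $\ell$ completed stages.

On the resulting event, a best arm is never removed. Every arm used in stage $j$ is then within $8\cdot2^{-j}$ of the best mean, and so is the average of every group.

Stage $j$ has length $a4^j$, where $a=528\theta R$. If the $u$-th slot lies in stage $j$, then $u\le256\kappa R+\frac43a4^j\le2a4^j$. Its regret is therefore at most $8\sqrt{2a/u}$. The same bound holds during the test, where $u\le a$. Summing gives $16\sqrt{2au}\le\beta\sqrt u$. \qed

\section{Proof of Lemma~\ref{lem:monitor}}\label{app:monitor}
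A frame of length $n$ is preceded by $n-1$ monitoring slots of its epoch. Hence every frame that starts by slot $T$ has $n\le T$.

{\bf A good event:} Let $\mathcal G$ be the event that all of the following hold.
\begin{enumerate}
\item Every test of \texttt{REPAIR} during which the means are constant is accurate.
\item Each copy of \texttt{ELIM} satisfies Lemma~\ref{lem:elim} on the longest initial part of its slots with a constant mean vector.
\item Every played interval $I$ of a frame has $|\sum_{t\in I}\xi_t(A_t)/|A_t||\le\beta\sqrt{|I|}$.
\item Every block $I$ has $\sum_{J\subseteq I,\ J\text{ marked}}\sqrt{|J|/|I|}\le12\ell$.
\end{enumerate}
For item 2, the slots of each copy are fixed once we condition on the past and the marks. For item 3, each summand is conditionally $1$-sub-Gaussian by convexity, so an interval fails with probability at most $2e^{-\beta^2/2}\le2\delta$.

In item 4, the summands are independent and lie in $[0,1]$. Each of the at most $\ell$ block lengths contributes $\sqrt{|I|/n}\le1$ to the mean. A block therefore fails with probability at most $e^{(e-1)\ell-12\ell}\le\delta$.

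There are at most $T$ tests of \texttt{REPAIR} and at most $T$ frames. Each frame has at most $2T$ blocks and $T^2$ intervals. A union bound gives $\Prob(\mathcal G)\ge1-1/T$.

Work on $\mathcal G$. Let $I$ be a marked block, and let $I'$ be a played initial part of $I$. Suppose that the means are constant on $I'$, with best mean $\mu^*$, and that (A1) does not occur in $I'$. Every slot of $I'$ belongs to the copy of a marked block $J\subseteq I$. Items 2--4 give
\begin{equation}
\sum_{t\in I'}y_t\ge|I'|\mu^*-(12\ell+1)\beta\sqrt{|I|}\ge|I'|\mu^*-\Lambda\sqrt{|I|}.\label{eq:block}
\end{equation}

{\bf No false alarms:} Suppose that the mean vector has been $\mu$ since the first slot of the test at which \texttt{REPAIR} returned. Then $\|\mu-m\|^2\le4\theta+256\kappa\le5\theta$, so (A1) does not occur. Applying \eqref{eq:block} and item 3 to the preceding frame gives $|f-\mu^*|\le2\Lambda/\sqrt n$. This also holds trivially for $n=1$.

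Item 3 now excludes (A2), and \eqref{eq:block} for the current frame excludes (A3). Thus every epoch that ends in an alarm contains a change point. There are at most $S$ epochs on $\mathcal G$.

{\bf Regret in one frame:} Let $P$ be the played part of a frame of length $n$. Since (A3) did not occur before its last slot, item 3 gives
\begin{equation}
\sum_{t\in P}\Big(f-\frac{\mu_t(A_t)}{|A_t|}\Big)\le3\Lambda\sqrt n+\beta\sqrt n+1\le5\Lambda\sqrt n.\label{eq:below}
\end{equation}
It remains to bound $\sum_{t\in P}(\mu_t^*-f)$.

Call a block $I$ {\it revealing} if the means are constant on it and its best mean exceeds $f$ by more than $4\Lambda/\sqrt{|I|}$. This property does not depend on the marks. By \eqref{eq:block} and (A2), the frame cannot continue past the end of a marked revealing block.

The inclusion-minimal revealing blocks are disjoint, and they tile every revealing block. No singleton is revealing, and the halves of a minimal revealing block $I$ are not revealing. Therefore
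\[
\sum_{t\in I}(\mu_t^*-f)\le4\sqrt2\Lambda\sqrt{|I|}\le6\Lambda\sqrt n\,p_I.
\]
List the minimal revealing blocks in time order. Let $\Psi$ be the sum of their $p_I$ up to and including the first marked one, or over the whole list if none is marked. On $\mathcal G$, those contained in $P$ contribute at most $6\Lambda\sqrt n\,\Psi$. Conditionally only on the history before the frame, $\E\Psi=1-\prod_I(1-p_I)\le1$.

Split $P$ at the change points into stationary {\it pieces} $P'$. Partition each piece into blocks, with at most two of each length. Its non-revealing blocks contribute at most $8\Lambda\sqrt{|P'|}/(1-2^{-1/2})\le28\Lambda\sqrt{|P'|}$. With \eqref{eq:below}, the regret of the frame on $\mathcal G$ is at most
\begin{equation}
\Lambda\sqrt n\,(5+6\Psi)+28\Lambda\sum_{P'}\sqrt{|P'|}.\label{eq:frame}
\end{equation}

{\bf Summation:} In an epoch of length $T'$, the frames satisfy $\sum\sqrt n\le4\sqrt{T'}$. The sum over all frames is thus at most $4\sqrt{ST}$ on $\mathcal G$, and at most $4T$ always. Since $\E\Psi\le1$ given the past, the first terms of \eqref{eq:frame} sum to $\Oh(\Lambda\sqrt{ST})$ in expectation.

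On $\mathcal G$, the segments and the epochs have at most $2S$ nonempty intersections. In an intersection of length $T'$, all pieces except the first and the last are complete frames of distinct lengths. So its pieces satisfy $\sum\sqrt{|P'|}\le6\sqrt{T'}$. By the Cauchy--Schwarz inequality, the second terms of \eqref{eq:frame} also sum to $\Oh(\Lambda\sqrt{ST})$. The complement of $\mathcal G$ adds at most one to the expected regret. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Each construction divides time into periods and draws the means of the periods independently, before play. We condition on the past and bound the expected regret in one period. The sum of these bounds is a lower bound for at least one fixed mean sequence.

Constructions 1 and 2 use $J=\lfloor(S-1)/2\rfloor\ge S/4$ periods of length $n=\lfloor T/J\rfloor-1\ge T/(3J)$. Each period is followed by one slot with a default mean vector, and any remaining slots also have that vector. In a period, at most one arm leaves its default mean, for one interval. Hence one arm changes at a time, and there are at most $2J+1\le S\le N$ segments and arm changes.

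{\bf Construction 1 - A slightly better arm:} Suppose that $V\ge4$ and that a probability vector $q$ satisfies
\begin{equation}
q(A)\le\Sigma(A)/V\quad\text{for all }A.\label{eq:c1}
\end{equation}
In particular, $q_i\le1/4$. The default vector is zero. Throughout a period, an arm $i\sim q$ has mean $\Delta=\min\{1,\frac12\sqrt{V/n}\}$. Let $\Prob_i$ be the law of the period, and $\Prob_0$ its law under the default vector. The chain rule gives
\[
\sum_iq_i\,\mathrm{KL}(\Prob_0\|\Prob_i)=\E_0\sum_t\frac{q(A_t)\Delta^2}{2\Sigma(A_t)}\le\frac{n\Delta^2}{2V}\le\frac18,
\]
where terms of zero $q$-mass are omitted. By Pinsker's and Jensen's inequalities, the $q$-average of the total variation distances is at most $1/4$.

Let $\omega_i=\frac1n\sum_t\one\{i\in A_t\}/|A_t|$ be the share of arm $i$. The shares sum to one, so $\sum_iq_i\E_i\omega_i\le1/4+1/4$. The period has expected regret at least $n\Delta/2$. The total is $\Omega(\min\{T,\sqrt{VST}\})$.

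{\bf Construction 2 - A short burst:} In the default vector, one arm $o$ has mean $1/2$ and the others have mean zero. Let $d_i(A)$ be the total variation distance between the observations of $A$ with and without the mean of $i\ne o$ raised to one. Suppose that $h\ge1$ and that a probability vector $q$ on $[K]\setminus\{o\}$ satisfies
\begin{equation}
\sum_iq_id_i(A)\le\one\{A\ne\{o\}\}/h\quad\text{for every permitted group }A.\label{eq:tv}
\end{equation}
This always holds for $h=1$.

Put $w=\min\{n,\lceil\sqrt{nh}\rceil\}$, and fix $n_{\rm w}=\lfloor n/w\rfloor$ disjoint windows of length $w$ in the period. With probability $1/2$, keep the default vector. Otherwise, choose a uniform window and an arm $i\sim q$, and raise its mean to one in that window.

Let $\zeta$ be the expected number of slots with $A_t\ne\{o\}$ under the default vector. Each such slot costs at least $1/4$. If $\zeta\ge n_{\rm w}\min\{w,h\}/4$, the regret under the default vector is at least $n_{\rm w}\min\{w,h\}/16$.

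Otherwise, couple the runs with and without the burst maximally in each slot, until their observations differ. By \eqref{eq:tv}, they separate with average probability at most $\zeta/(n_{\rm w}h)$. The expected number of burst slots with $A_t\ne\{o\}$ is then at most
\[
\frac{\zeta}{n_{\rm w}}+\frac{w\zeta}{n_{\rm w}h}\le\frac w2.
\]
Every other burst slot costs $1/2$, so the regret with a burst is at least $w/4$.

We have $n_{\rm w}\ge n/(2w)$ and $\min\{n,\sqrt{nh}\}\le w\le2\sqrt{nh}$. Both cases therefore give $\Omega(\min\{n,\sqrt{nh}\})$ per period, and $\Omega(\min\{T,\sqrt{hST}\})$ in total.

For single-arm plays, a uniform $q$ satisfies \eqref{eq:tv} with $h=K-1$. This proves (iii).

For group plays, suppose that $\nu>1$ and that a probability vector $u$ satisfies
\begin{equation}
u(A)\le\sqrt{\Sigma(A)}/\nu\quad\text{for all }A.\label{eq:c2}
\end{equation}
Choose $o$ with $u_o\le1/2$, and let $q$ be $u$ conditioned on $i\ne o$. Then $q(A)\le2\sqrt{\Sigma(A)}/\nu$. For $i\notin A$ we have $d_i(A)=0$. For $i\in A$, the Gaussian group sum is shifted by one, so $d_i(A)\le(2\pi\Sigma(A))^{-1/2}$ whenever $\Sigma(A)>0$. If $\Sigma(A)=0$, then $q(A)=0$. Thus \eqref{eq:tv} holds with $h=\nu$.

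{\bf Construction 3 - A masked arm:} Let $d=\lfloor N/S\rfloor\le K$ and $\tau^{-2}=128\ln(16K)$. If $d<\tau^{-2}$, then $N/\ln K=\Oh(S)$, and Construction 2 with $h=1$ already gives this amount of regret. So assume $d\ge\tau^{-2}$.

Use $S$ periods, each of length at least $n=\lfloor T/S\rfloor$. In each period, draw $i^*$ uniformly from $[d]$ and independent standard normals $g_1,\dots,g_d$. Give arm $i\le d$ the mean
\[
\tfrac14+\tau g_i+\tfrac12\one\{i=i^*\},
\]
projected onto $[0,1]$. The other arms have mean zero. There are at most $Sd\le N$ arm changes.

The event $\mathcal H=\{\max_i|\tau g_i|\le1/8\}$ has probability at least $7/8$. On $\mathcal H$, projection has no effect and $i^*$ leads every other arm by at least $1/4$. It suffices to bound the regret on $\mathcal H$ in the model without projection.

Reveal the noise to the player, so that it sees exact sums of means. Consider the first $k=\min\{n,\lfloor\tau^2d\rfloor\}$ slots. Let $z_t\in\mathbb R^d$ be the normalized component of the indicator of $A_t\cap[d]$ orthogonal to the earlier indicators, with $z_t=0$ if that component vanishes. The new information in slot $t$ is the inner product of $z_t$ with the mean vector. Given $i^*$ and the past, it is Gaussian with variance $\tau^2$ when $z_t\ne0$.

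Let $\Prob_i$ be the law of these slots given $i^*=i$, and $\Prob_0$ their law with no raised arm. Both laws are averaged over $g$. Then
\[
\frac1d\sum_{i\le d}\mathrm{KL}(\Prob_0\|\Prob_i)=\frac1d\,\E_0\sum_{t\le k}\sum_{i\le d}\frac{z_{t,i}^2}{8\tau^2}\le\frac{k}{8\tau^2d}\le\frac18 .
\]
As in Construction 1, the expected share of $i^*$ in these slots is at most $1/d+1/4\le3/8$. The regret on $\mathcal H$ thus contributes at least $\frac k4(1-\frac38-\frac18)=k/8$ to the expectation. The total is $\Omega(\min\{T,N/\ln K\})$.

{\bf Proof of (i):} Put $V=\tr\Sigma$ and $\nu^2=\one^\top\Sigma\one$. If $V\ge4$, then $q_i=\Sigma_{ii}/V$ satisfies \eqref{eq:c1}, because the entries of $\Sigma$ are nonnegative. If $\nu>1$, then $u=\Sigma\one/\nu^2$ is a probability vector, and it satisfies \eqref{eq:c2} by the Cauchy--Schwarz inequality. Smaller values of $V$ and $\nu$ are covered by $h=1$. Since $\kappa(\Sigma)=1+V+\nu$, the largest of the three lower bounds proves (i).

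{\bf Proof of (ii):} If only the arms of $G$ keep their noise, the variance of a group sum becomes $\Sigma(A\cap G)$. It is therefore enough to verify \eqref{eq:c1} or \eqref{eq:c2} for $A\subseteq G$, with a probability vector supported on $G$.

Let $A^*$ maximize $\Sigma(A)$, put $\nu^2=\Sigma(A^*)$, and suppose $\nu>1$. Set $z=\Sigma\one_{A^*}$ and $G=\{i:z_i>0\}$. Then $z(G)\ge z(A^*)=\nu^2$ and $z(A)\le\nu\sqrt{\Sigma(A)}$. So $u_i=z_i/z(G)$, for $i\in G$, satisfies \eqref{eq:c2}.

Now suppose $\tr\Sigma\ge4$. Variances below $1/K$ contribute at most one to the trace. Hence there are $\sigma>0$ and a set $H$ of arms with variances in $[\sigma^2,2\sigma^2)$ such that $|H|\sigma^2=\Omega(\tr\Sigma/\ln K)$. Draw $\xi\sim\mathcal N(0,\Sigma)$ and let $G=\{i\in H:\xi_i\ge\sigma\}$. Since $\E|G|\ge0.15|H|$, we have $|G|\ge|H|/10$ with probability at least $1/20$.

By a union bound, $\xi(A)\le4\sqrt{|A|\Sigma(A)\ln K}$ for all $A$, except with probability $\sum_{a\ge1}K^{-7a}\le1/64$. Fix an outcome with both properties. For $A\subseteq G$ we have $\xi(A)\ge\sigma|A|$, and so $\Sigma(A)\ge\sigma^2|A|/(16\ln K)$. The uniform $q$ on $G$ satisfies the inequality in \eqref{eq:c1} with $V=\Omega(\tr\Sigma/\ln^2K)$. If this $V$ is below four, use $h=1$ instead.

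Construction 3 applies to any noise. Choosing the set $G$ that gives the larger bound proves (ii). \qed

\section{Proof of Theorem~\ref{th:adv}}\label{app:adv}
Put
\[
L=\ell+1,\qquad\eta=\sqrt{\frac{\ln M}{sLT}},\qquad\gamma=2s\eta,\qquad\rho=\frac1{2s}.
\]
If $L\gamma>1/2$, then $T<4\sqrt{sLT\ln M}$ and any policy suffices. So assume $L\gamma\le1/2$. This implies $T\ge L$, and hence $\gamma\ge1/T$.

{\bf The policy:} Expert $\pi$ has weight $\exp(\eta\sum_{t'<t}\hat r_{t',\pi(t')})$, with the estimates $\hat r$ defined below. Fix a slot and omit its index. Let $p_i$ be the fraction of the total weight that recommends arm $i$. Partition the arms into the classes
\[
G_k=\{i:2^{-k}<p_i\le2^{1-k}\}\quad(1\le k\le\ell),\qquad G_L=\{i:p_i\le2^{-\ell}\}.
\]
Let $w_k=2^{-k}|G_k|$ for $k\le\ell$, and $w_L=0$. Then $p=\sum_kw_k\,\mathrm{Unif}(G_k)+p'$ for a vector $p'\ge0$.

With probability $1-L\gamma$, draw a component of this mixture: class $k$ with weight $w_k$, or the single arm $i$ with weight $p'_i$. With probability $L\gamma$, draw a nonempty class uniformly. A nonempty class $k$ is thus drawn with a known probability $u_k\ge w_k/2+\gamma$.

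If a single arm is drawn, play it and set $\hat r=0$. If class $k$ is drawn, include each of its arms in $A$ independently with probability $\rho$. Play $A$, or a uniform arm of $G_k$ if $A$ is empty. In both cases the player knows $Z=r(A)$. Set
\[
\hat r_i=\frac{Z\,(\one\{i\in A\}-\rho)}{u_k\,\rho(1-\rho)}\quad(i\in G_k),\qquad\hat r_i=0\quad(i\notin G_k).
\]

{\bf One slot:} Condition on the past, the recommendations and $r$. By symmetry, the expected reward given class $k$ is the average of $r$ over $G_k$. Therefore
\begin{equation}
\E y\ge\langle p,r\rangle-L\gamma.\label{eq:reward}
\end{equation}
Independence of the inclusions gives $\E\hat r_i=r_i$ for every arm. When the class of $i$ is drawn, $\eta|\hat r_i|\le\eta Z/(\gamma\rho)=Z$. Conditionally on this class and on whether $i\in A$,
\[
\E e^{2Z}\le e^2\prod_{j\ne i}\big(1+\rho r_j(e^2-1)\big)\le e^{2+(e^2-1)/2}\le e^6.
\]
Now use $e^a\le1+a+\frac12a^2e^{|a|}$, together with $\frac12Z^2e^Z\le e^{2Z}$ and $1/(\rho(1-\rho))\le4s$. For $i\in G_k$, this gives
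\[
\E e^{\eta\hat r_i}\le1+\eta r_i+\frac{4e^6s\eta^2}{u_k}.
\]
For nonempty classes with $k\le\ell$, we have $p(G_k)\le2w_k\le4u_k$. If $G_L$ is nonempty, then $p(G_L)\le1/T\le u_L$. By Jensen's inequality,
\begin{equation}
\E\ln\sum_ip_ie^{\eta\hat r_i}\le\eta\langle p,r\rangle+16e^6sL\eta^2.\label{eq:mix}
\end{equation}

{\bf Summation:} The logarithms in \eqref{eq:mix} sum over the slots to the logarithm of the final average weight. This is at least $\eta\sum_t\hat r_{t,\pi(t)}-\ln M$ for every $\pi$. Taking expectations and using \eqref{eq:reward},
\[
\E\sum_t\big(r_{t,\pi(t)}-y_t\big)\le\frac{\ln M}{\eta}+(16e^6+2)sL\eta T=\Oh\big(\sqrt{sT\ell\ln M}\big),
\]
as claimed. \qed

\end{document}
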